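\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}

\newcommand{\xhdr}[1]{\par\vspace{2mm}\noindent{\bf #1.}\ }
\newcommand{\Gap}{\mathrm{InfoGap}}
\newcommand{\Pay}{\mathrm{Payoff}}
\newcommand{\REMD}{\mathrm{REMD}}
\newcommand{\Flow}{\mathrm{REMD}^{\mathrm{MisC}}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\mathrm{d}}

\title{A Simple Proof of the Dual Characterization\\ of the Informativeness Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The informativeness gap is the largest payoff advantage that one predictor of a binary outcome has over another in a normalized decision problem. Feng, Qian and Tang characterized it as the value of a relaxed transport problem, and as twice the largest difference between two calibration-adjusted curves. Their proof uses strong duality for infinite-dimensional linear programs and the extreme points of a set of monotone functions. We give a direct proof that uses neither. It rests on one operation: a positive error is cancelled against a negative error to its right by exchanging equal masses between the two points. This gives an explicit optimal coupling for calibrated predictors and explicit near-optimal flows for miscalibrated ones. The proof is self-contained and covers arbitrary prediction distributions. We also correct two details of the printed statement: flows cannot be required to have mass one, and with atoms the maximum may be only a supremum.
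\end{abstract}

\section{Introduction}
\label{sec:intro}

Two forecasters of the same event can be compared through the payoffs of the people who trust them. \citet{FQT} formalize this comparison by the \emph{informativeness gap} $\Gap[\mu,\nu]$, the most that a decision maker with normalized utilities can gain by following predictor $\mu$ instead of predictor $\nu$. Special choices of $\mu$ give U-Calibration \citep{KLST} and Calibration Decision Loss \citep{HW}.

Their main theorem identifies the gap with the least cost of a \emph{flow}, and evaluates both in closed form. A flow carries the distribution of $\mu$'s predictions to that of $\nu$'s, possibly through intermediate points. Each point $p$ starts with a signed \emph{residual} that records the miscalibration at $p$. Every unit of mass sent from $p$ to $q$ adds $p-q$ to the residual at $p$, and the cost is the total absolute residual. A small example shows how a flow can be made cheaper.

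\begin{example}
\label{ex:rain}
It rains with probability $1/2$. Predictor $\nu$ always announces $1/2$. Predictor $\mu$ is always wrong: it announces $0$ on rainy days and $1$ on dry days. The initial residual is $+1/2$ at $0$ and $-1/2$ at $1$.
\begin{itemize}
\item Send mass $1/2$ from each endpoint to the midpoint. The residuals become $+1/4$ and $-1/4$, so this flow costs $1/2$.
\item In addition, send mass $1/4$ from $0$ to $1$ and mass $1/4$ from $1$ to $0$. The net movement is unchanged, and the cost drops to zero.
\end{itemize}
\end{example}

Such an exchange is available whenever a positive residual lies to the left of a negative one. This suggests the question behind our proof:
\begin{quote}
\emph{Can exchanges produce the optimal cost directly, with no duality theorem?}
\end{quote}

\subsection{Main Results}

We show that they can. We prove the main theorem of \citet[Theorem~4.1]{FQT}, and also their theorem for calibrated predictors (Theorem~3.1 there), in which the flow must be a coupling. We keep their theorem numbers.

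\medskip\noindent\textbf{Theorems~\ref{thm:cal} and~\ref{thm:misc} (Informal).}
\emph{For two predictors $\mu,\nu$ of the same outcome, let
\[
M=\sup_{t\in[0,1]}\Big(\E_\mu[(t-y)\ind{p\le t}]-\E_\nu[(t-y)\ind{p\le t}]\Big),
\]
where $p$ is the prediction and $y$ is the outcome. Then $\Gap[\mu,\nu]$ and the infimum of the costs of flows both equal $2M$. If both predictors are perfectly calibrated, some coupling costs exactly $2M$.}

\xhdr{The proof}
We close the cycle
\[
2M\ \le\ \Gap[\mu,\nu]\ \le\ \inf\{\text{cost of a flow}\}\ \le\ 2M .
\]
The first inequality comes from a decision problem with two actions, and the second from the definition of a best response. For the third, we transport the mass in short steps. Then the residual of every interval $[0,t]$ is at least about $-M$. So after we set aside about $M$ units of negative residual, starting from the left, each further unit has a positive partner to its left. Exchanges cancel all these pairs, and about $M$ units of each sign remain.

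\xhdr{What is simplified}
The original proof of the main theorem rewrites the gap as a linear program over functions and dualizes it. It then integrates by parts to reach another program, which it solves with a cited description of the extreme points of bounded monotone functions. The calibrated theorem needs an intermediate program and a separate Lagrangian. Both Lagrangian calculations take strong duality and the existence of optimal multipliers as given.

Here one matching lemma (Lemma~\ref{lem:match}) serves both theorems. Strong duality and the optimality of threshold decisions need no proofs of their own, since both follow once the cycle is closed. We use no separation, minimax or extreme-point theorem, no mixture representation of scoring rules, and no existence theorem for martingale couplings. Beyond basic integration, we need only the Jordan decomposition and inverse transform sampling.

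\xhdr{Two corrections to the statement}
We let a flow have any finite mass, in line with the unnormalized multipliers of the original proof, although the printed definition asks for mass one. We also write a supremum over $t$ in place of a maximum. Section~\ref{sec:statement} shows that the statement is false without either change.

\subsection{Related Work}

\xhdr{Threshold decisions}
Two-action threshold problems are the building blocks of proper scoring rules \citep{Sch}. They underlie Murphy diagrams \citep{EGJK} and the V-shaped scoring rules of \citet{KLST}. The mixture representations in these works give another route to the closed form for the gap, but they do not address flows. Our Lemma~\ref{lem:easy} combines the standard threshold calculation with the weak-duality half of the argument of \citet{FQT}.

\xhdr{Weak optimal transport}
For calibrated predictors, the transport cost is the barycentric cost of \citet{GRST}. They prove a general Kantorovich duality for it and deduce the martingale coupling theorem of \citet{Str}. On the line, \citet{BN} find the value and all optimal couplings by splitting the marginals into three parts and applying Strassen-type theorems to the parts. These works concern couplings and have no miscalibration term.

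\xhdr{Quantile constructions}
The closest technique is that of \citet{JM}. For distributions in convex order, they build a martingale coupling by matching the positive and negative parts of the difference of the quantile functions. Our coupling in Section~\ref{sec:cal} adapts their construction, and is their inverse transform coupling when $M=0$. Matching by quantiles is the classical way to realize first-order stochastic dominance \citep{SS}, and following straight segments is the usual way to turn a coupling into a flow \citep[Chapter~4]{San}. What we add is to offset the matching by $M$ and to apply it to the residual of a short-step flow. We know of no earlier proof of the flow characterization other than the original one.

\section{Preliminaries}
\label{sec:prelim}

All measures are finite and Borel, and are nonnegative unless called signed. A signed measure $r$ on $[0,1]$ has Jordan decomposition $r=r^+-r^-$ and norm $\|r\|=r^+([0,1])+r^-([0,1])$. For a measure $w$ on $[0,1]^2$, we write $w_1,w_2$ for its marginals and $w^\top$ for its image under swapping the coordinates. Lebesgue measure on $[0,1]$ is $\Leb$.

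\subsection{Predictors and the Informativeness Gap}

A \emph{predictor} $\mu$ is a joint law of a prediction $p\in[0,1]$ and an outcome $y\in\{0,1\}$. Let $f_\mu$ be the law of $p$, let $F_\mu$ be its distribution function, and let $\kappa_\mu(p)=\E_\mu[y\mid p]$. The predictor is \emph{perfectly calibrated} if $\kappa_\mu(p)=p$ almost surely. We fix two predictors $\mu,\nu$ of the same outcome, so that $\E_\mu[y]=\E_\nu[y]$. (Section~\ref{sec:statement} also covers unequal means.)

A \emph{normalized decision problem} consists of a set of actions, a utility $u(a,y)$ satisfying $|u(a,1)-u(a,0)|\le1$ for every action $a$, and a best-response rule
\[
a^*(p)\in\operatorname*{argmax}_a\ \big(p\,u(a,1)+(1-p)\,u(a,0)\big).
\]
Its payoff under $\mu$ is $\Pay[\mu]=\E_\mu[u(a^*(p),y)]$.

\begin{definition}[Informativeness gap, \citealp{FQT}]
$\Gap[\mu,\nu]$ is the supremum of $\Pay[\mu]-\Pay[\nu]$ over all normalized decision problems.
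\end{definition}

The \emph{super-cumulative distribution function} (SCDF) of $\mu$ is $S_\mu(t)=\int_0^tF_\mu(s)\,\dd s=\E_\mu[(t-p)^+]$. The \emph{calibration-adjusted SCDF} is
\[
C_\mu(t)=S_\mu(t)+\int_{[0,t]}(p-\kappa_\mu(p))\,f_\mu(\dd p)=\E_\mu[(t-y)\ind{p\le t}].
\]
Put $D=C_\mu-C_\nu$ and $M=\sup_{t\in[0,1]}D(t)$. Since $D(1)=0$, we have $M\ge0$.

\subsection{Flows and Their Residuals}

We record the miscalibration of both predictors in the signed measure
\[
m(\dd p)=(\kappa_\mu(p)-p)\,f_\mu(\dd p)-(\kappa_\nu(p)-p)\,f_\nu(\dd p),
\]
so that
\begin{equation}
\label{eq:D}
D(t)=S_\mu(t)-S_\nu(t)-m([0,t]).
\end{equation}

\begin{definition}[Flow, residual and cost]
A \emph{flow} is a measure $\pi$ on $[0,1]^2$ with $\pi_1-\pi_2=f_\mu-f_\nu$. It is a \emph{coupling} if $\pi_1=f_\mu$ and $\pi_2=f_\nu$. Its \emph{residual} is the signed measure
\[
r_\pi(B)=m(B)+\int (p-q)\,\ind{p\in B}\,\pi(\dd p,\dd q),
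\]
and its \emph{cost} is $\|r_\pi\|$.
\end{definition}

In the density notation of \citet{FQT}, the cost is their objective
\[
\int_0^1\Big|\int_0^1\pi(p,q)(p-q)\,\dd q+(\kappa_\mu(p)-p)f_\mu(p)-(\kappa_\nu(p)-p)f_\nu(p)\Big|\,\dd p .
\]

\subsection{Two Elementary Lemmas}

The first lemma gives two of the three inequalities in the cycle.

\begin{lemma}
\label{lem:easy}
Every flow $\pi$ satisfies $2M\le\Gap[\mu,\nu]\le\|r_\pi\|$.
\end{lemma}

\begin{proof}
Fix $t\in[0,1]$, and take actions $a=\pm1$ with $u(a,y)=a(y-t)$. Playing $-1$ exactly when $p\le t$ is a best response, and it earns $(y-t)+2(t-y)\ind{p\le t}$. The payoff difference is therefore $2D(t)$, which proves the first inequality.\footnote{The choice of tie-breaking does not affect the bound. Ties have probability zero for all but countably many $t$, the function $D$ is right-continuous, and the value $2D(1)=0$ is achieved by any problem with one action.}

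For the second, fix a normalized decision problem. Let $g(p)=u(a^*(p),1)-u(a^*(p),0)\in[-1,1]$ and $U(p)=u(a^*(p),0)+p\,g(p)$. At belief $q$, action $a^*(q)$ is at least as good as $a^*(p)$, so
\[
U(p)-U(q)\le g(p)(p-q)\qquad\text{for all }p,q\in[0,1].
\]
In particular $g$ is nondecreasing and $U$ is Lipschitz, so both are bounded and Borel. Since $u(a^*(p),y)=U(p)+g(p)(y-p)$,
\begin{align*}
\Pay[\mu]-\Pay[\nu]
&=\int U\,\dd(f_\mu-f_\nu)+\int g\,\dd m\\
&=\int\big(U(p)-U(q)\big)\,\dd\pi+\int g\,\dd m
\ \le\ \int g\,\dd r_\pi\ \le\ \|r_\pi\|.\qedhere
\end{align*}
\end{proof}

The second lemma pairs positive mass with negative mass to its right.

\begin{lemma}[Matching]
\label{lem:match}
Let $c\ge0$, and let $r$ be a signed measure on $[0,1]$ with $r([0,t])\ge-c$ for all $t\in[0,1]$. Then there is a measure $\gamma$ on $\{(x,z):0\le x<z\le1\}$ such that
\[
\gamma_1\le r^+,\qquad\gamma_2\le r^-,\qquad\|r-\gamma_1+\gamma_2\|\le2c+r([0,1]).
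\]
\end{lemma}

\begin{proof}
Let $N=r^-([0,1])$. For $0<s<N-c$, define the quantiles
\[
x(s)=\min\{t:r^+([0,t])\ge s\},\qquad z(s)=\min\{t:r^-([0,t])\ge s+c\}.
\]
At $t=z(s)$ the hypothesis gives $r^+([0,t])\ge s$, so $x(s)$ exists and $x(s)\le z(s)$. Let $\gamma$ be the image of Lebesgue measure on $(0,N-c)$ under $s\mapsto(x(s),z(s))$, with $\gamma=0$ if $N\le c$. Inverse transform sampling gives $\gamma_1\le r^+$ and $\gamma_2\le r^-$. As $r^+$ and $r^-$ are carried by disjoint sets, $\gamma$ has no mass on the diagonal. Finally, $r^--\gamma_2$ has mass $\min\{N,c\}$, and $r^+-\gamma_1$ has mass $\min\{N,c\}+r([0,1])$.
\end{proof}

\section{The Gap between Perfectly Calibrated Predictors}
\label{sec:cal}

Suppose in this section that both predictors are perfectly calibrated. Then $m=0$, the cost depends only on $\pi$, and $D=S_\mu-S_\nu$ is continuous. The proof of the general theorem in Section~\ref{sec:misc} does not use this section.

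\begin{definition}[Relaxed earth mover's distance, \citealp{FQT}]
$\REMD[f_\mu,f_\nu]$ is the infimum of $\|r_\pi\|$, with $m=0$, over all couplings $\pi$.
\end{definition}

\begin{theorem}
\label{thm:cal}
If $\mu$ and $\nu$ are perfectly calibrated, then
\[
\Gap[\mu,\nu]=\REMD[f_\mu,f_\nu]=2\max_{t\in[0,1]}\big(S_\mu(t)-S_\nu(t)\big),
\]
and the infimum over couplings is attained.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:cal}}

Couplings are flows, so by Lemma~\ref{lem:easy} it suffices to find a coupling of cost at most $2M$. We do this in two steps.

\xhdr{Step 1: Pair equal quantiles}
Let $P,Q:[0,1]\to[0,1]$ be the quantile functions of $f_\mu,f_\nu$, and let $r(\dd x)=(P(x)-Q(x))\,\dd x$. The two distributions have the same mean, so $r([0,1])=0$. Given $s\in[0,1]$, put $t=Q(s)$. Since $Q\le t$ on $[0,s]$ and $Q\ge t$ on $[s,1]$,
\[
r([0,s])=\int_0^s(t-Q(x))\,\dd x-\int_0^s(t-P(x))\,\dd x\ \ge\ S_\nu(t)-S_\mu(t)\ \ge\ -M .
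\]

\xhdr{Step 2: Exchange destinations}
Take $\gamma$ from Lemma~\ref{lem:match} with $c=M$. For $\gamma$-almost every $(x,z)$,
\[
Q(x)<P(x)\le P(z)<Q(z),
\]
because $\gamma_1\le r^+$, $x<z$ and $\gamma_2\le r^-$. Define
\[
w(\dd x,\dd z)=\frac{\gamma(\dd x,\dd z)}{Q(z)-Q(x)} .
\]
The denominator is at least $P(x)-Q(x)$, the density of $r^+$ at $x$, so $w_1\le\ind{P>Q}\,\Leb$. It is also at least $Q(z)-P(z)$, so $w_2\le\ind{P<Q}\,\Leb$. Hence $\Leb-w_1-w_2$ is nonnegative. Place this measure on the diagonal and add $w+w^\top$. The result is the law of a pair $(X,Z)$ with uniform marginals, so the law $\pi$ of $(P(X),Q(Z))$ is a coupling.

For every Borel set $B$,
\begin{align*}
\E\big[(P(X)-Q(Z))\ind{X\in B}\big]
&=r(B)+\E\big[(Q(X)-Q(Z))\ind{X\in B}\big]\\
&=r(B)-\gamma_1(B)+\gamma_2(B),
\end{align*}
where $w$ contributes $-\gamma_1(B)$, its transpose contributes $\gamma_2(B)$, and the diagonal contributes nothing. Thus $r_\pi$ is the image of $r-\gamma_1+\gamma_2$ under $P$. Taking an image does not increase the norm, so $\|r_\pi\|\le2M$.\qed

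\section{The Gap between Miscalibrated Predictors}
\label{sec:misc}

We now drop the calibration assumption and prove the main theorem.

\begin{definition}[Informativeness measure, after \citealp{FQT}]
$\Flow[f_\mu,f_\nu,\kappa_\mu,\kappa_\nu]$ is the infimum of $\|r_\pi\|$ over all flows $\pi$.
\end{definition}

\begin{theorem}
\label{thm:misc}
Any two predictors $\mu,\nu$ of the same outcome satisfy
\[
\Gap[\mu,\nu]=\Flow[f_\mu,f_\nu,\kappa_\mu,\kappa_\nu]=2\sup_{t\in[0,1]}\big(C_\mu(t)-C_\nu(t)\big).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:misc}}

By Lemma~\ref{lem:easy}, it suffices to find, for each integer $n\ge1$, a flow of cost at most $2M+4/n$. Again there are two steps.

\xhdr{Step 1: Move in short steps}
Draw $p\sim f_\mu$ and $q\sim f_\nu$ independently, and put $x_k=p+\frac kn(q-p)$ for $k=0,\dots,n$. Let $\sigma$ be the sum of the laws of the $n$ pairs $(x_k,x_{k+1})$. The difference $\sigma_1-\sigma_2$ telescopes to $f_\mu-f_\nu$, so $\sigma$ is a flow. Its residual satisfies
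\[
r_\sigma([0,t])=m([0,t])+\E\sum_{k=0}^{n-1}(x_k-x_{k+1})\ind{x_k\le t}.
\]
The $k$th summand equals $(t-x_{k+1})^+-(t-x_k)^+$ unless exactly one of $x_k,x_{k+1}$ is at most $t$. This exception occurs for at most one $k$, and then the two expressions differ by $|x_{k+1}-t|\le1/n$. Telescoping and using \eqref{eq:D}, we get
\[
r_\sigma([0,t])\ \ge\ m([0,t])+S_\nu(t)-S_\mu(t)-\tfrac1n\ =\ -D(t)-\tfrac1n\ \ge\ -M-\tfrac1n .
\]
For $t=1$ there is no exception, so $r_\sigma([0,1])=-D(1)=0$.

\xhdr{Step 2: Exchange mass}
Take $\gamma$ from Lemma~\ref{lem:match} with $r=r_\sigma$ and $c=M+1/n$. Since $\gamma$ is carried by $\{x<z\}$, for some $\eta>0$ its restriction $\gamma'$ to $\{z-x\ge\eta\}$ omits mass at most $1/n$. Define
\[
w(\dd x,\dd z)=\frac{\gamma'(\dd x,\dd z)}{z-x},\qquad\pi=\sigma+w+w^\top .
\]
The measure $w+w^\top$ is finite and has equal marginals, so $\pi$ is a flow. By the definition of the residual, $w$ adds $-\gamma'_1$ to it and $w^\top$ adds $\gamma'_2$. Therefore
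\[
\|r_\pi\|=\|r_\sigma-\gamma'_1+\gamma'_2\|\ \le\ \|r_\sigma-\gamma_1+\gamma_2\|+\tfrac2n\ \le\ 2M+\tfrac4n ,
\]
as required.\qed

\subsection{Comparison with the Original Statement}
\label{sec:statement}

We finish by explaining the two corrections and the role of the common outcome.

\xhdr{The mass of a flow}
Definition~4.1 of \citet{FQT} writes $\pi\in\Delta([0,1]\times[0,1])$. If this is read as requiring mass one, the theorem fails. Indeed, when $f_\mu$ and $f_\nu$ are mutually singular, the flow constraint forces $\pi_1\ge f_\mu$ and $\pi_2\ge f_\nu$, so a flow of mass one is a coupling. In Example~\ref{ex:rain} the only coupling costs $1/2$. Yet $\Gap[\mu,\nu]=0$, by Lemma~\ref{lem:easy} and the flow of cost zero given there.

The unnormalized definition is the one that the original paper uses. The multipliers in its proof are constrained only by nonnegativity and flow conservation, and its Proposition~4.3 separates flows from couplings for a mutually singular pair. For calibrated predictors the two readings give the same value, by Theorem~\ref{thm:cal} and Lemma~\ref{lem:easy}.

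\xhdr{Maximum and supremum}
If $m$ has no atoms, then $D$ is continuous by \eqref{eq:D}, and the supremum is a maximum, as originally stated. This includes predictors with densities and calibrated predictors. In general the supremum need not be attained. Let $y$ be a fair coin, let $\mu$ predict $p=y$, and let $\nu$ always predict $3/4$. Then $D(t)=t/2$ for $t<3/4$ and $D(t)=(1-t)/2$ for $t\ge3/4$, so $D$ never reaches its supremum $3/8$.

\xhdr{Unequal outcome means}
The original closed form assumes $\E_\mu[y]=\E_\nu[y]$ \citep[Lemma~B.2]{FQT}. The two duality statements hold without this assumption, by the same proofs. Let $\beta=\E_\mu[y]-\E_\nu[y]=-D(1)$, and redefine $M=\max\{0,\sup_tD(t)\}$. The threshold problem in Lemma~\ref{lem:easy} now has payoff difference $2D(t)+\beta$, and the problem with a single action of utility $y$ has payoff difference $\beta$. Hence $\Gap[\mu,\nu]\ge2M+\beta$. The bound $\Gap[\mu,\nu]\le\|r_\pi\|$ is unchanged. In both constructions, the signed measure passed to Lemma~\ref{lem:match} has total mass $\beta$ instead of $0$, which adds $\beta$ to the bound on the cost. Thus
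\[
\Gap[\mu,\nu]=\Flow[f_\mu,f_\nu,\kappa_\mu,\kappa_\nu]=2M+\beta,
\]
and for calibrated predictors this value also equals $\REMD[f_\mu,f_\nu]$.

\begin{thebibliography}{99}

\bibitem[Bayraktar and Norgilas(2024)]{BN}
E.~Bayraktar and D.~Norgilas.
Generalizing super/sub MOT using weak $L^1$ transport.
arXiv:2407.13002, 2024.

\bibitem[Ehm et~al.(2016)]{EGJK}
W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger.
Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings.
\emph{Journal of the Royal Statistical Society, Series B}, 78, 2016.

\bibitem[Feng et~al.(2025)]{FQT}
Y.~Feng, L.~Qian, and W.~Tang.
Is this predictor more informative than another? A decision-theoretical comparison.
arXiv:2507.12094, 2025.

\bibitem[Gozlan et~al.(2017)]{GRST}
N.~Gozlan, C.~Roberto, P.-M.~Samson, and P.~Tetali.
Kantorovich duality for general transport costs and applications.
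\emph{Journal of Functional Analysis}, 273, 2017. arXiv:1412.7480.

\bibitem[Hu and Wu(2024)]{HW}
L.~Hu and Y.~Wu.
Predict to minimize swap regret for all payoff-bounded tasks.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2024.

\bibitem[Jourdain and Margheriti(2020)]{JM}
B.~Jourdain and W.~Margheriti.
A new family of one dimensional martingale couplings.
\emph{Electronic Journal of Probability}, 25, 2020. arXiv:1808.01390.

\bibitem[Kleinberg et~al.(2023)]{KLST}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng.
U-Calibration: forecasting for an unknown agent.
In \emph{Conference on Learning Theory}, 2023. arXiv:2307.00168.

\bibitem[Santambrogio(2015)]{San}
F.~Santambrogio.
\emph{Optimal Transport for Applied Mathematicians}.
Birkh\"auser, 2015.

\bibitem[Schervish(1989)]{Sch}
M.~J. Schervish.
A general method for comparing probability assessors.
\emph{Annals of Statistics}, 17, 1989.

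\bibitem[Shaked and Shanthikumar(2007)]{SS}
M.~Shaked and J.~G. Shanthikumar.
\emph{Stochastic Orders}.
Springer, 2007.

\bibitem[Strassen(1965)]{Str}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\end{thebibliography}

\end{document}
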